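# A single cut replaces integrality in rational mixed-integer recourse models with smooth, dispersed right-hand sides

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider two-stage mixed-integer recourse models with any number of constraints, rational constraint data, a finite second-stage value function, and a random right-hand side with finite mean. Suppose that the density $f$ of the right-hand side has partial derivatives of every order $j$ bounded by $\delta_0^jf$, where $\delta_0>0$ depends only on the second stage. We prove that the expected value function then equals, up to a constant, that of a continuous recourse model. This model is the LP relaxation with a modified distribution and one additional linear inequality per scenario. Any right-hand side meets the density condition after adding a sufficiently large multiple of one explicit noise vector. For normal right-hand sides, a model of the same form has a uniform error that is exponentially small in the least eigenvalue of the covariance matrix. In general the inequality cannot be omitted, and the dispersion needed for exactness can be exponential in the number of constraints.

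Key words: mixed-integer recourse, continuous recourse representation, convex approximation

Mathematics Subject Classification: 90C15, 90C11

## 1. Introduction

We study the two-stage problem

$$\min_{x\in X}\ cx+Q(Tx),\qquad Q(z):=\mathbb E\,[v(\omega-z)],\quad z\in\mathbb R^m, \tag{1}$$

with second-stage value function

$$v(s):=\inf\{qy: Wy=s,\ y\in Y\},\qquad s\in\mathbb R^m .$$

Here $Y$ consists of the points of a polyhedron $C$ at which a prescribed set of coordinates is integer. Bounds and side constraints are part of $C$, and recourse inequalities are modeled by slack variables. Throughout, we assume that

(i) $W$ and $C$ are rational;

(ii) $v$ is finite on $\mathbb R^m$;

(iii) $\omega$ has finite mean.

Replacing $Y$ by $C$ gives the LP relaxation, with value function $v_{LP}$.

The function $Q$ is usually non-convex. Van der Vlerk [17] proposed to deal with this by *modification of recourse data*: drop the integrality constraints, and compensate by changing the distribution. For simple integer recourse, the distributions that make $Q$ convex are known, and for these distributions $Q$ is exactly a continuous recourse function [8, 9]. In [19] this was extended to mixed-integer models with one recourse constraint and a semi-periodic value function. The key step there is to write $v$ as an expectation of shifted copies of a simpler value function. More general mixed-integer models were left for future work.

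Subsequent work has produced approximations. For pure integer recourse with a totally unimodular matrix, one can use the LP relaxation with a modified distribution [15, 18]. For general models, the shifted LP-relaxation [14] and the generalized $\alpha$-approximations [20] use a separate correction for every dual feasible basis. Their errors are bounded by a constant times the total variation of the density; see [1] for random costs. Pseudo-valid cutting planes [13] also give errors that vanish with the total variation. Higher-order bounds are known for simple integer recourse [21] and for suitably centered residuals [10]. As far as we know, none of this work gives, for general $W$, distributions for which $Q$ is a continuous recourse function, or even convex. The approach to distributional robustness in [2], which relies on such distributions, was developed for simple integer recourse. There are also exact results of a different kind: pure integer value functions agree with convex functions on the cosets of a sparse lattice [5, 11].

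We show that exact modification of recourse data is possible for every model satisfying (i) and (ii), provided that one inequality may be added to the second stage. For a row vector $\lambda$ and a number $\gamma$, put

$$v_{\lambda,\gamma}(s):=\max\{v_{LP}(s),\lambda s+\gamma\}=\min\{\theta:\ \theta\ge qy,\ \theta\ge\lambda s+\gamma,\ Wy=s,\ y\in C\}.$$

A *one-cut recourse function* is a finite sum

$$\hat Q(z)=c_0+\sum_k p_k\,\mathbb E\,[v_{\lambda_k,\gamma_k}(\eta_k-z)], \tag{2}$$

where the $p_k$ are positive and sum to one, and the random vectors $\eta_k$ have finite means. Such a function is convex, and each of its scenarios is the LP relaxation with a single cut. Under (i)–(iii) we prove the following.

* There is a $\delta_0>0$, depending only on $v$, such that $Q$ *is* a one-cut recourse function whenever the partial derivatives of every order $j$ of the density $f$ of $\omega$ are bounded by $\delta_0^jf$ (Theorem 3.1). Adding enough noise of one fixed shape brings any $\omega$ into this class (Corollary 3.1).
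* For densities of bounded variation, one-cut recourse functions achieve a total variation bound of the type in [14] (Theorem 3.2). For normal distributions with covariance matrix at least $\sigma^2I$, they achieve an error that is exponentially small in $\sigma^2$ (Theorem 3.3). The total variation bound gives only $O(1/\sigma)$ in this case.
* Without the additional constraint, the error need not vanish, however dispersed $\omega$ is (Proposition 4.1).

These are structural results for a fixed second stage. We give no explicit value of $\delta_0$, and Proposition 4.2 shows that it can be exponentially small in $m$.

Section 2 writes a smoothed version of $v$ as a signed mixture of shifted functions $v_{\lambda,\gamma}$. Section 3 turns the signed measures into probability distributions. Section 4 discusses consequences and limits for solving (1), and Section 5 concludes.

## 2. Analysis of the second-stage value function

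We begin with a model for which the representation can be written down by hand.

**Example 2.1** Two goods are bought in unit batches, and a fractional activity produces both:

$$v(s)=\min\{y_1+y_2+2y_3:\ y_1+y_3\ge s_1,\ y_2+y_3\ge s_2,\ y_1,y_2\in\mathbb Z_+,\ y_3\ge0\}.$$

Then $v_{LP}(s)=s_1^++s_2^+$ and

$$v(s)=v_{LP}(s)+\operatorname{dist}(s_1^+-s_2^+,\mathbb Z). \tag{3}$$

To see this, we may assume $s\ge0$. The cost is $s_1+s_2$ plus the two slacks, whose difference is $\pm(s_1-s_2)$ modulo 1. This gives the lower bound, which is attained by taking for $y_3$ the fractional part of $s_1$ or of $s_2$.

Let $\zeta$ be uniform on $\{0,\frac12\}^2$. We claim that

$$\mathbb E\,[v(s-\zeta)]=\tfrac12\,v_{LP}(s)+\tfrac12\max\{v_{LP}(s_1,s_2-\tfrac12),\ s_2\}.$$

The last maximum equals $\max\{0,s_1,s_2,s_1+s_2-\frac12\}$, so both sides are symmetric in $s_1$ and $s_2$. If $s_1\ge\frac12$, the distance terms in (3) average to $\frac14$, and both sides equal $s_1+\frac12s_2^++\frac12(s_2-\frac12)^+$. If $s_1,s_2\le\frac12$, both sides equal $\frac12(s_1^++s_2^++\max\{s_1^+,s_2^+\})$. Thus four-point noise turns this model into a linear program with two scenarios, one of which carries a cut. ◁

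### 2.1 Asymptotic periodicity

The two lemmas in this subsection are versions of classical facts on proximity [3, 4] and periodicity [6, 7, 14]. We include proofs because we need periodicity along faces of all dimensions, in the presence of side constraints and degeneracy. In this subsection, $O(1)$ denotes a quantity bounded in terms of the second-stage data.

Let $y^i$, $i\in I$, be finitely many integer vectors generating the recession cone of $C$, and put $w^i:=Wy^i$ and $q^i:=qy^i$. Each point of $C$ is a point of a fixed polytope plus a non-negative combination of the $y^i$. Rounding the coefficients down, as in [12], we can write each $y\in Y$ as

$$y=y^0+\sum_{i\in I} n_iy^i,\qquad n_i\in\mathbb Z_+, \tag{4}$$

with $y^0$ in a fixed bounded subset of $Y$. Conversely, all such sums belong to $Y$. Since $Y+y^i\subset Y$,

$$v(s+w^i)\le v(s)+q^i . \tag{5}$$

The function $v$ is Borel measurable, because the sets $\{v<t\}$ are $\sigma$-compact. Define

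$$P:=\{\lambda:\lambda w^i\le q^i,\ i\in I\},\qquad h(s):=\max_{\lambda\in P}\lambda s .$$

**Lemma 2.1** *The set $P$ is a non-empty polytope, and the functions $v-h$ and $v_{LP}-h$ are bounded.*

PROOF. By (ii) and (4), every point of $\mathbb R^m$ is within bounded distance of the cone generated by the $w^i$. This cone is therefore $\mathbb R^m$, and $P$ is bounded. Suppose that $\sum t_iw^i=0$ with $t\ge0$. Then $\sum t_iq^i\ge0$, by (5) for integer $t$ and by rationality for all $t$. Farkas' lemma now gives $P\ne\emptyset$.

For $\lambda\in P$ and $y\in C$ we have $qy\ge\lambda Wy-O(1)$. Hence $h-O(1)\le v_{LP}\le v$.

Next, $v$ is bounded above on bounded sets. Indeed, if $Wy$ ranges over a bounded set, then the vector $\sum n_iw^i$ arising from (4) takes finitely many values, because $W$ is rational. We may use one fixed choice of $(n_i)$ for each value.

By duality, every $s$ equals $\sum t_iw^i$ for some $t\ge0$ with $\sum t_iq^i=h(s)$. By (5),

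$$v(s)\le v\Big(\sum(t_i-\lfloor t_i\rfloor)w^i\Big)+\sum\lfloor t_i\rfloor q^i\le h(s)+O(1).\qquad\square$$

By a *face* we mean a non-empty face of $P$, including $P$ itself. We identify row and column vectors where convenient. For a face $E$, put

$$I_E:=\{i:\lambda w^i=q^i\text{ for all }\lambda\in E\},\qquad V_E:=\operatorname{span}(E-E).$$

The normal cone $N_E:=\{u:\lambda u=h(u)\text{ for all }\lambda\in E\}$ is generated by the $w^i$ with $i\in I_E$, and it spans $V_E^\perp$. Its relative interior consists of the vectors $u$ for which $E$ is exactly the set of maximizers of $\lambda u$ on $P$. Fix one such vector $u_E$. Finally, define

$$d_E(s):=\min\{h(s)-\lambda s:\ \lambda\text{ a vertex of }P,\ \lambda\notin E\},\qquad d_P:=+\infty .$$

For $E\neq P$, this function is non-negative, Lipschitz and positively homogeneous, and $d_E(u_E)>0$. If $d_E(s)>0$, then $h(s)$ is attained in $E$, so $h(s+u)=h(s)+h(u)$ for $u\in N_E$. It follows that, for every $s$,

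$$d_E(s+u)\ge d_E(s)\quad(u\in N_E),\qquad \lim_{b\to\infty}d_E(s+bu_E)=\infty . \tag{6}$$

**Lemma 2.2** *There are a positive integer $D$ and a number $R>0$ such that*

$$v(s+Dw^j)=v(s)+Dq^j$$

*whenever $E$ is a face, $j\in I_E$, and $d_E(s)\ge R$.*

PROOF. For $J\subset I$, put $E(J):=\{\lambda\in P:\lambda w^i=q^i,\ i\in J\}$. Suppose that $E(J)\neq\emptyset$ and $j\in I_{E(J)}$. The vector $\sum_{i\in J}w^i$ lies in the relative interior of $N_{E(J)}$. A large integer multiple of it, minus $w^j$, therefore lies in $N_{E(J)}$. Clearing denominators gives

$$L\sum_{i\in J}w^i=Dw^j+\sum_{i\in I_{E(J)}}l_iw^i,\qquad L,l_i\in\mathbb Z_+ . \tag{7}$$

We can use the same positive integer $D$ for all of the finitely many pairs $(J,j)$. Multiplying by a point of $E(J)$ shows that (7) also holds with each $w^i$ replaced by $q^i$.

Now let $E$, $j$ and $s$ be as in the lemma, with $R$ to be chosen. Take $y\in Y$ with $Wy=s+Dw^j$ and $qy\le v(s+Dw^j)+1$, and write it as in (4). Then $\sum n_iw^i=s+O(1)$, and $\sum n_iq^i=h(s)+O(1)$ by Lemma 2.1. Hence, for a constant $K$,

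$$\Big|\sum_i n_i(q^i-\lambda w^i)-(h(s)-\lambda s)\Big|\le K,\qquad\lambda\in P. \tag{8}$$

Choose $L^*$ larger than every $L$ in (7), and so large that $L^*(q^i-\lambda w^i)>K$ whenever $\lambda$ is a vertex with $\lambda w^i<q^i$. Put $J:=\{i:n_i\ge L^*\}$.

By (8), any vertex attaining $h(s)$ belongs to $E(J)$, so $E(J)\ne\emptyset$. Again by (8), every vertex $\lambda$ of $E(J)$ satisfies

$$h(s)-\lambda s\le K+L^*\sum_{i\in I}(q^i-\lambda w^i).$$

Take $R$ larger than the maximum of the right-hand side over $P$. Then $d_E(s)\ge R$ forces $E(J)\subset E$. Thus $j\in I_{E(J)}$, and (7) applies.

The point $y-L\sum_{i\in J}y^i+\sum l_iy^i$ belongs to $Y$, is feasible for $s$, and costs $qy-Dq^j$. Taking the infimum over $y$ gives $v(s)\le v(s+Dw^j)-Dq^j$. The reverse inequality follows from (5). □

### 2.2 Flat functions and cuts

**Definition 2.1** A bounded Borel function $\psi$ on $\mathbb R^m$ is *flat* if, for some $R>0$,

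$$\psi(s+u)=\psi(s)\qquad\text{whenever $E$ is a face, } u\in N_E,\text{ and } d_E(s)\ge R .$$

Its *profile* along $E$ is $[\psi]_E(s):=\lim_{b\to\infty}\psi(s+bu_E)$.

By (6), the expression under the limit is eventually constant. The profile agrees with $\psi$ on $\{d_E\ge R\}$, so in particular $[\psi]_P=\psi$. It is invariant under translations by $N_E$, and hence by $V_E^\perp$.

Let $\mathcal M$ be the set of finite signed Borel measures on $\mathbb R^m$ with compact support. The *mass* of $\mu\in\mathcal M$ is $\mu(\mathbb R^m)$, and we write $(\mu*\psi)(s):=\int\psi(s-u)\,\mu(du)$. Flat functions form a vector space. Because the $d_E$ are Lipschitz, this space is closed under convolution with any $\mu\in\mathcal M$, and $[\mu*\psi]_E=\mu*[\psi]_E$.

**Lemma 2.3** *Let $\beta$ be the distribution of $D\sum_{i\in I}U_iw^i$, where the $U_i$ are independent and uniform on $[0,1]$. Then $v_{LP}-h$ and $\beta*(v-v_{LP})$ are flat.*

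PROOF. Let $j\in I_E$ and $d_E(s)\ge R$. By Lemma 2.2 and (6), the function $b\mapsto(v-h)(s+bDw^j)$ has period 1 on $[0,\infty)$. Its average over a unit interval does not depend on the interval. Integrating first over $U_j$, we find that $\beta*(v-h)$ is constant on $s+\mathbb R_+w^j$ once $d_E(s)$ exceeds a larger constant. By (6), we can apply this successively to all generators of $N_E$. Hence $\beta*(v-h)$ is flat.

Lemma 2.2 also applies to $v_{LP}$, with the same $P$. For $j\in I_E$ and $d_E(s)$ large, the function $b\mapsto v_{LP}(s+bw^j)-bq^j$ is convex and periodic on $[0,\infty)$, and therefore constant. Thus $v_{LP}-h$ is flat. Subtracting $\beta*(v_{LP}-h)$ from $\beta*(v-h)$ completes the proof. □

**Lemma 2.4** *Let $\psi$ be flat, and suppose that $[\psi]_G=0$ for every face $G\subsetneq E$. Then the restriction of $[\psi]_E$ to $V_E$ has bounded support.*

PROOF. Let $R$ be as in Definition 2.1, and let $h_E$ be the support function of $E$. For $s\in V_E$, let $S$ be the set of vertices $\lambda$ of $E$ with $h_E(s)-\lambda s<R$.

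Suppose that $S$ lies in no proper face of $E$. Then its barycenter $\bar\lambda$ lies in the relative interior of $E$, so $\varepsilon_S|s|\le h_E(s)-\bar\lambda s<R$ for some $\varepsilon_S>0$ depending only on $S$. There are finitely many possible sets $S$. Hence, if $|s|$ is large, $S$ lies in a face $G\subsetneq E$.

For a vertex $\lambda$ of $E$ outside $G$ we then have

$$h(s+bu_E)-\lambda(s+bu_E)\ge h_E(s)-\lambda s\ge R.$$

Together with (6), this gives $d_G(s+bu_E)\ge R$ for large $b$. Thus $\psi(s+bu_E)=[\psi]_G(s+bu_E)=0$. □

Under the hypothesis of Lemma 2.4, we define the *content* of $\psi$ along $E$ by

$$M_E(\psi):=\int_{V_E}[\psi]_E(s)\,ds .$$

If $E$ is a vertex, then $V_E=\{0\}$ carries the unit point mass, and $M_E(\psi)$ is the constant value of $[\psi]_E$. Translating $\psi$ does not change its content, so

$$M_E(\mu*\psi)=\mu(\mathbb R^m)\,M_E(\psi),\qquad\mu\in\mathcal M. \tag{9}$$

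We now describe the effect of a cut. Let $\lambda_E$ be the barycenter of the vertices of $E$, and put

$$\tau^{E,\gamma}(s):=v_{\lambda_E,\gamma}(s)-v_{LP}(s)=\big(\lambda_Es+\gamma-v_{LP}(s)\big)^+ .$$

**Lemma 2.5** *Let $\tau=\tau^{E,\gamma}$.*

*(a) The function $\tau$ is flat, and $[\tau]_G=0$ unless $G\supset E$.*

*(b) $M_E(\tau^{E,\gamma})\to\infty$ as $\gamma\to\infty$.*

*(c) For $b\ge0$, the function $\tau-\tau(\cdot-bu_E)$ has zero profile along every face of dimension at most $\dim E$. If $H\supset E$ is a face with $\dim H=\dim E+1$, then*

$$M_H\big(\tau-\tau(\cdot-bu_E)\big)=a_{E,H}\,b\,M_E(\tau)$$

*for a constant $a_{E,H}>0$.*

PROOF. Write $\tau(s)=\big(\gamma-\varphi(s)-(h(s)-\lambda_Es)\big)^+$, where $\varphi:=v_{LP}-h$ is flat. Since $h(s)\ge\lambda_Es$, the function $\tau$ is bounded.

(a) If $G\supset E$ and $d_G(s)$ is large, then adding $u\in N_G$ to $s$ changes neither $\varphi(s)$ nor $h(s)-\lambda_Es$. If $G\not\supset E$, then some vertex of $E$ lies outside $G$. In that case $h(s)-\lambda_Es$ is at least $d_G(s)$ divided by the number of vertices of $E$. Hence $\tau(s)=0$ when $d_G(s)$ is large.

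(b) Subadditivity of $h$ gives $[\tau]_E(s)\ge(\gamma-\sup|\varphi|-h(s)+\lambda_Es)^+$. The integral of this function over $V_E$ tends to infinity with $\gamma$.

(c) The first assertion follows from (a) and from $u_E\in V_E^\perp$. The vector $u_E$ is not orthogonal to $V_H$. Its projection on $V_H$ is therefore $ae$, where $a>0$ and $e$ is a unit vector orthogonal to $V_E$. We have $V_H=V_E\oplus\mathbb Re$. For $s\in V_E$ and $t\in\mathbb R$,

$$[\tau]_H(s+te)=\lim_{b'\to\infty}\tau(s'),\qquad s':=s+(t/a)u_E+b'u_H .$$

For large positive $t$ this equals $[\tau]_E(s)$, because $u_H\in N_H\subset N_E$. For large negative $t$ it vanishes. Indeed, for $\lambda\in H\setminus E$,

$$h(s')-\lambda_Es'\ge(\lambda-\lambda_E)\big(s+(t/a)u_E\big),$$

and $(\lambda-\lambda_E)u_E<0$. Consequently,

$$\int_{\mathbb R}\Big([\tau]_H(s+te)-[\tau]_H\big(s+(t-ab)e\big)\Big)\,dt=ab\,[\tau]_E(s).$$

Integrating over $s\in V_E$ proves the claim with $a_{E,H}=a$. □

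### 2.3 A signed representation

The next theorem plays the role that Lemma 2.1 of [19] plays for a single constraint. Its essential feature is that every measure in it has *positive* mass.

**Theorem 2.1** *Assume (i) and (ii). There are a probability measure $\kappa\in\mathcal M$, finitely many pairs $(\lambda_k,\gamma_k)\in P\times\mathbb R$, and signed measures $\nu_k\in\mathcal M$ whose masses $p_k$ are positive and sum to one, such that*

$$\kappa*v+1=\sum_k\nu_k*v_{\lambda_k,\gamma_k}\qquad\text{on }\mathbb R^m. \tag{10}$$

The proof cancels the profiles of $v-v_{LP}+1$, after smoothing, in order of increasing dimension. Lemma 2.5(b) keeps the masses of the cuts small. Lemma 2.5(c) lets us shift the cuts so that the masses needed in the next dimension are positive.

PROOF. Let $F$ be the number of faces. We prove the following claim for $j=0,\dots,\dim P+1$.

*There are a probability measure $\kappa\in\mathcal M$ and, for every face $E$ with $\dim E<j$, a number $\gamma_E$ and a measure $\nu_E\in\mathcal M$ with mass in $(0,1/(2F)]$, such that*

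$$r:=\kappa*(v-v_{LP})+1-\sum_{\dim E<j}\nu_E*\tau^{E,\gamma_E}$$

*is flat, $[r]_G=0$ if $\dim G<j$, and $M_E(r)>0$ if $\dim E=j$.*

For $j=0$, take $\kappa=\beta$. Then $r$ is flat by Lemma 2.3, and $r\ge1$.

Suppose that the claim holds for some $j\le\dim P$. For each face $E$ of dimension $j$, use Lemma 2.5(b) to choose $\gamma_E$ so that $\tau^E:=\tau^{E,\gamma_E}$ satisfies

$$M_E(\tau^E)\ge 2F\,M_E(r).$$

Let $\pi_E$ and $\rho_E$ be the measures carried by $V_E$ with respective densities

$$[\tau^E]_E/M_E(\tau^E)\qquad\text{and}\qquad[r]_E/M_E(\tau^E).$$

Both belong to $\mathcal M$ by Lemma 2.4. The first is a probability measure, and the second has mass $M_E(r)/M_E(\tau^E)\in(0,1/(2F)]$. Moreover,

$$\pi_E*[r]_E=\rho_E*[\tau^E]_E . \tag{11}$$

On $V_E$ this is commutativity of convolution. It then holds on $\mathbb R^m$, because both sides are invariant under $V_E^\perp$.

Let $\pi$ be the convolution of all $\pi_E$ with $\dim E=j$. Let $\mu_E$ be the same convolution with the factor $\pi_E$ replaced by $\rho_E$. For $b\ge0$, define the flat function

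$$r_b:=\pi*r-\sum_{\dim E=j}\mu_E*\tau^E(\cdot-bu_E).$$

Its profiles along faces of dimension less than $j$ vanish, by the induction hypothesis and Lemma 2.5(a). Along a face $E$ of dimension $j$, only the summand indexed by $E$ contributes, and the shift has no effect. Therefore $[r_b]_E=\pi*[r]_E-\mu_E*[\tau^E]_E=0$, by (11).

Now let $H$ be a face of dimension $j+1$. By (9) and Lemma 2.5(a),(c),

$$M_H(r_b)=M_H(r_0)+b\sum_{E\subset H,\ \dim E=j}a_{E,H}\,M_E(r).$$

The sum is non-empty and its terms are positive. We can thus fix $b$ such that $M_H(r_b)>0$ for all such $H$.

Convolve $\kappa$ and the previously chosen measures $\nu_E$ with $\pi$, which preserves their masses. For $\dim E=j$, let $\nu_E$ be the translate of $\mu_E$ by $bu_E$. The new remainder is $r_b$, so the claim holds for $j+1$.

For $j=\dim P+1$ we obtain $r=[r]_P=0$. Put $\nu_0:=\kappa-\sum_E\nu_E$, which has mass at least $\frac12$. Then

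$$\kappa*v+1=\nu_0*v_{LP}+\sum_E\nu_E*v_{\lambda_E,\gamma_E}.$$

Finally, Lemma 2.1 shows that $v_{LP}=v_{\lambda_0,\gamma_0}$ for any $\lambda_0\in P$ and sufficiently negative $\gamma_0$. □

## 3. The recourse function

From now on we fix the objects in Theorem 2.1. They depend only on the second stage. The letter $K$ denotes constants that depend only on the second stage and may change from line to line. By Lemma 2.1,

$$|v(s+u)-v(s)|\le K(1+|u|),\qquad s,u\in\mathbb R^m. \tag{12}$$

### 3.1 Continuous recourse representation

To obtain a recourse model from (10), we must remove $\kappa$ and make the $\nu_k$ non-negative. That convolution can turn a function with positive integral into a non-negative one is a classical idea [16]. We need a quantitative version for the following densities.

**Definition 3.1** Let $\delta>0$ and $n\in\{1,2,\dots,\infty\}$. A probability density function (pdf) $f$ on $\mathbb R^m$ is *$(\delta,n)$-dispersed* if it is $n$ times continuously differentiable, and each partial derivative of order $j\le n$ is bounded in absolute value by $\delta^jf$ at every point.

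**Theorem 3.1** *Assume (i)–(iii). There are constants $\delta_0>0$ and $K$, depending only on the second stage, with the following property. If $\omega$ has a $(\delta,n)$-dispersed pdf with $\delta\le\delta_0$, then there are random vectors $\eta_k$ with finite means such that*

$$\hat Q(z):=\sum_kp_k\,\mathbb E\,[v_{\lambda_k,\gamma_k}(\eta_k-z)]-1$$

*satisfies*

$$Q=\hat Q\quad\text{if }n=\infty,\qquad\qquad \sup_z|Q(z)-\hat Q(z)|\le K\Big(\frac{\delta}{7\delta_0}\Big)^{n-1}\quad\text{if }n<\infty .$$

*At every point, the pdf of $\eta_k$ differs from that of $\omega$ by at most a fraction $\delta/\delta_0$ of the latter.*

PROOF. Let $\ell\ge1$ bound $\|u\|_1$ on the supports of $\kappa$ and of all $\nu_k$. Let $\|\nu_k\|$ be the total variation norm, and put

$$\delta_0:=\min_k\frac{p_k}{7e\ell\,\|\nu_k\|},\qquad\varepsilon:=e\ell\delta\le\frac{\delta}{7\delta_0}\le\frac17 .$$

Let $f$ be the pdf of $-\omega$. It is also $(\delta,n)$-dispersed, and $Q(z)=(f*v)(-z)$. The bound on its first derivatives gives

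$$e^{-\delta\|u\|_1}f(s)\le f(s-u)\le e^{\delta\|u\|_1}f(s). \tag{13}$$

Let $\chi$ be the unit point mass at $0$ minus $\kappa$. Then

$$(\chi*f)(s)=\int\!\!\int_0^1u\cdot\nabla f(s-tu)\,dt\,\kappa(du).$$

Iterating this formula and using (13), we obtain

$$|\chi^{*j}*f|\le(\ell\delta e^{\ell\delta})^jf\le\varepsilon^jf,\qquad j\le n. \tag{14}$$

Define $\tilde f:=\sum_{0\le j<n}\chi^{*j}*f$. Then $|\tilde f-f|\le2\varepsilon f$, and $\int\tilde f=1$ because $\chi$ has mass zero. By telescoping,

$$\kappa*\tilde f=f-\chi^{*n}*f,$$

where the last term is absent if $n=\infty$.

For $\|u\|_1\le\ell$, inequality (13) gives

$$|\tilde f(s-u)-f(s)|\le\big(2\varepsilon e^{\ell\delta}+e^{\ell\delta}-1\big)f(s)\le7\varepsilon f(s).$$

Hence $f_k:=(\nu_k*\tilde f)/p_k$ satisfies

$$|f_k-f|\le\frac{7\varepsilon\|\nu_k\|}{p_k}\,f\le\frac{\delta}{\delta_0}\,f .$$

Thus $0\le f_k\le2f$ and $\int f_k=1$, so $f_k$ is a pdf with finite mean. Let $-\eta_k$ have pdf $f_k$.

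Now convolve (10) with $\tilde f$. Fubini's theorem applies, since the value functions grow at most linearly and all measures involved have finite first absolute moments. We get

$$f*v-(\chi^{*n}*f)*v+1=\sum_kp_k\,f_k*v_{\lambda_k,\gamma_k}.$$

For $n=\infty$ the second term is absent, and this says that $Q=\hat Q$. For finite $n$, write the second term as $(\chi^{*(n-1)}*f)*(\chi*v)$. The function $\chi*v$ is bounded by (12), so (14) bounds this term by $K\varepsilon^{n-1}$. □

The hypothesis with $n=\infty$ can be met by a perturbation whose shape does not depend on the model. Let $\xi$ have $m$ independent components, each with pdf $g$ proportional to

$$\Big(\frac{t-\sin t}{t^3}\Big)^2,\qquad t\in\mathbb R .$$

The pdf $g$ is even and positive, and it lies between two positive multiples of $(1+t^2)^{-2}$. In particular, $\xi$ has mean zero and finite variance.

**Corollary 3.1** *Assume (i) and (ii). There is a $\sigma_0>0$, depending only on the second stage, such that*

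$$z\mapsto\mathbb E\,[v(\omega+\sigma\xi-z)]$$

*is a one-cut recourse function, and hence convex, for every $\sigma\ge\sigma_0$ and every $\omega$ that has finite mean and is independent of $\xi$.*

PROOF. The function $g$ extends to an entire function, whose modulus at $\zeta\in\mathbb C$ is at most a constant times $e^{2|\operatorname{Im}\zeta|}(1+|\zeta|^2)^{-2}$. For real $t$ and $|\zeta-t|=j$ we have $1+t^2\le2(1+j^2)(1+|\zeta|^2)$. Cauchy's estimate on this circle gives, for $j\ge1$ and absolute constants $A_0$ and $A$,

$$|g^{(j)}(t)|\le A_0\,\frac{j!}{j^j}\,e^{2j}\,\frac{(1+j^2)^2}{(1+t^2)^2}\le A^jg(t).$$

Therefore $\sigma\xi$ has an $(A/\sigma,\infty)$-dispersed pdf. This property is preserved under mixtures of translates, so it also holds for $\omega+\sigma\xi$. Take $\sigma_0:=A/\delta_0$ and apply Theorem 3.1. □

**Remark 3.1** Unless $v_{LP}$ is affine, the variable $\theta$ in the definition of $v_{\lambda,\gamma}$ is unnecessary. Indeed, $h$ is then non-linear, so $h(s)+h(-s)>0$ for some $s$. This gives a recession direction $y$ of $C$ with $Wy=0$ and $qy>0$, along which the cost can be raised at will. Consequently,

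$$v_{\lambda,\gamma}(s)=\min\{qy:\ Wy=s,\ y\in C,\ (q-\lambda W)y\ge\gamma\}.$$

All integrality constraints are thus exchanged for one lower bound on the reduced cost, which does not involve the first-stage decision.

### 3.2 Convex approximations

For other distributions, the representation yields approximations with a uniform error bound. For a pdf $f$ on $\mathbb R^m$, take its total variation in the $i$th coordinate and integrate this over the remaining coordinates. Let $|\Delta|f$ be the sum of these $m$ numbers. This is the quantity that appears in the bound of [14], and it satisfies

$$\int|f(s+u)-f(s)|\,ds\le|u|\cdot|\Delta|f. \tag{15}$$

**Theorem 3.2** *Assume (i)–(iii), and let $\omega$ have a pdf $f$ with $|\Delta|f<\infty$. For $\xi$ independent of $\omega$, the one-cut recourse function $\hat Q(z):=\mathbb E\,[v(\omega+\sigma_0\xi-z)]$ satisfies*

$$\sup_z|Q(z)-\hat Q(z)|\le K\,|\Delta|f .$$

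PROOF. Split $v$ into $h$ and the bounded function $v-h$. By (15), the latter contributes at most $\sup|v-h|\cdot\sigma_0\mathbb E|\xi|\cdot|\Delta|f$ to the error.

The function $\Phi(s):=\mathbb E\,[h(\omega+s)]$ has gradient $\int\nabla h(u)f(u-s)\,du$. By (15), this gradient is Lipschitz with constant $K|\Delta|f$. Since $\mathbb E\xi=0$, Taylor's formula gives

$$|\mathbb E\,[\Phi(s+\sigma_0\xi)]-\Phi(s)|\le K\sigma_0^2\,\mathbb E|\xi|^2\cdot|\Delta|f .\qquad\square$$

For normal distributions the error is much smaller.

**Theorem 3.3** *Assume (i)–(iii), and let $\omega=\omega_0+\sigma Z$, where $Z$ is standard normal and independent of $\omega_0$. This includes all normal vectors with covariance matrix at least $\sigma^2I$. There is a one-cut recourse function $\hat Q$ with*

$$\sup_z|Q(z)-\hat Q(z)|\le Ke^{-\sigma^2/K},$$

*where $K$ depends only on the second stage.*

PROOF. We may assume that $\omega_0=0$, since an independent copy of $\omega_0$ can afterwards be added to each $\eta_k$. We may also assume that $\sigma$ is large. For bounded $\sigma$, use the LP relaxation and increase $K$.

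Let $\phi$ be the pdf of $\sigma Z$. Put $\delta:=\delta_0/2$ and $n:=\lfloor\delta^2\sigma^2/(72m)\rfloor$. Let $\bar g$ be the pdf of $(A/\delta)\xi$, which is $(\delta,\infty)$-dispersed. We show that a very small admixture of $\bar g$ makes $\phi$ dispersed.

Let $\partial^j$ be any partial derivative of order $j$, where $1\le j\le n$. Cauchy's estimate on the polydisc of radius $t:=3j/\delta$ gives

$$|\partial^j\phi(s)|\le\Big(\frac\delta3\Big)^j\phi(s)\exp\Big(\frac{t\|s\|_1}{\sigma^2}+\frac{mt^2}{2\sigma^2}\Big).$$

By the choice of $n$, we have $mt^2/(2\sigma^2)\le j/2$ and $t/\sigma^2\le\delta/(24m)$.

If $\|s\|_1\le\delta\sigma^2/6$, the exponent is at most $j$, so $|\partial^j\phi(s)|\le\delta^j\phi(s)$. If $\|s\|_1>\delta\sigma^2/6$, then

$$\phi(s)\le e^{-\|s\|_1^2/(2m\sigma^2)}\le e^{-\delta\|s\|_1/(12m)}.$$

Since $\bar g$ decays only polynomially, $e^{-\delta\|s\|_1/(48m)}\le K\bar g(s)$. In this second case we therefore have

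$$|\partial^j\phi(s)|\le\delta^je^{-\delta\|s\|_1/(24m)}\le\delta^j\varepsilon\,\bar g(s),\qquad\varepsilon:=Ke^{-\delta^2\sigma^2/(288m)} .$$

It follows that the pdf $f:=(\phi+\varepsilon\bar g)/(1+\varepsilon)$ satisfies $|\partial^jf|\le2\delta^jf\le\delta_0^jf$. Thus $f$ is $(\delta_0,n)$-dispersed.

By (12), replacing $\phi$ by $f$ changes $Q$ by at most $K\varepsilon(1+\sigma)$, uniformly in $z$. Theorem 3.1, applied to $f$, adds an error of at most $K7^{1-n}$. Both terms are exponentially small in $\sigma^2$. □

## 4. Solving mixed-integer recourse models

Under the hypothesis of Theorem 3.1 with $n=\infty$, problem (1) has the same objective function as

$$\min_{x\in X}\ cx+\hat Q(Tx). \tag{16}$$

If $X$ is a polyhedron, this is a two-stage stochastic linear program. Sampling the index $k$ and the vector $\eta_k$ gives linear scenario problems whose values, minus one, are unbiased estimates of $Q(Tx)$ for every $x$. In the approximate cases, a minimizer of (16) is optimal for (1) up to twice the uniform error bound.

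The cuts and their probabilities do not depend on $c$, $X$, $T$ or the distribution of $\omega$ in Theorem 3.1. Because the results hold for all $z$, they also cover an integrable random matrix $T$ that is independent of $\omega$.

We next establish two limits of this approach. The first shows that some additional constraint is needed, even if all other recourse data may be changed and randomized. Note that the recourse matrix in Example 2.1 is totally unimodular.

**Proposition 4.1** *Let $v$ be as in Example 2.1, and let $\omega$ have finite mean. Let*

$$\tilde Q(z):=c_0+\mathbb E\,[\tilde h(\eta-z)],\qquad\tilde h(s):=\min\{\tilde qy:\tilde Wy=s,\ y\ge0\},\quad s\in\mathbb R^2 ,$$

*where $(\tilde W,\tilde q,\eta)$ has any joint distribution for which $\tilde h$ and $\tilde Q$ are finite everywhere. Then $\sup_z|Q(z)-\tilde Q(z)|\ge1/16$.*

PROOF. We may assume that the supremum is finite. As $b\to\infty$, the quotient $(\tilde h(\eta+bs)-\tilde h(\eta))/b$ increases to $\tilde h(s)$. By monotone convergence,

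$$\mathbb E\,[\tilde h(s)]=\lim_{b\to\infty}\tilde Q(-bs)/b=s_1^++s_2^+ .$$

For $s=(\pm1,0)$ and $s'=(0,\pm1)$, the non-negative random variable $\tilde h(s)+\tilde h(s')-\tilde h(s+s')$ therefore has mean zero. So the sublinear function $\tilde h$ is almost surely linear on each quadrant. Hence $\tilde h$ is separable, and so is $\tilde Q$.

Let $U$ be uniform on $[0,1]^2$ and independent of $\omega$. For $B\in\{0,1\}^2$, put $u_B:=2B-(1,1)$. By (3) and bounded convergence,

$$\lim_{b\to\infty}\mathbb E\,[(v-v_{LP})(\omega+U+bu_B)]=\Gamma_B:=\begin{cases}0,&B=(0,0),\\ 1/4,&\text{otherwise.}\end{cases} \tag{17}$$

Since $v_{LP}$ and $\tilde Q$ are separable, they cancel in the alternating sum

$$\sum_B(-1)^{B_1+B_2}\,\mathbb E\,[(Q-\tilde Q)(-U-bu_B)].$$

By (17), this sum of four terms tends to $-\frac14$. The claim follows. □

The second limit concerns the size of the perturbation.

**Proposition 4.2** *Let $m\ge2$ be even, and let $v$ be the sum of $m/2$ copies of the function in Example 2.1, on disjoint pairs of coordinates. If $\omega$ has finite mean and $Q$ is a one-cut recourse function, then*

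$$\mathbb E\|\omega-\mathbb E\omega\|_1\ge2^{m-5}-m/2 .$$

PROOF. By translation we may assume that $\mathbb E\omega=0$. Here $v_{LP}(s)=h(s)=\sum_is_i^+$ and $P=[0,1]^m$. Regard $(\lambda,\gamma,\eta)$ as one random vector, so that (2) reads

$$\mathbb E\,[v(\omega+s)]=c_0+\mathbb E\,[\max\{h(\eta+s),\lambda(\eta+s)+\gamma\}]. \tag{18}$$

Comparing growth rates along rays gives $h(s)=\mathbb E\,[\max\{h(s),\lambda s\}]$ for all $s$. Hence $\lambda\in P$.

For $B\in\{0,1\}^m$, put $u_B:=2B-\mathbf 1$ and $e_B:=\mathbb E\,[\gamma^+1_{\{\lambda=B\}}]\ge0$. Substitute $s=U+bu_B$ in (18), subtract $Bs$, average over $U\in[0,1]^m$, and let $b\to\infty$. Cuts with $\lambda\ne B$ become inactive, and dominated convergence gives

$$\Gamma_B=c_0+B\,\mathbb E\eta+e_B, \tag{19}$$

where $\Gamma_B\ge0$ is the sum of the constants (17) over the $m/2$ pairs.

Fix $B_3,\dots,B_m$ and take the alternating sum of (19) over $B_1$ and $B_2$. This shows that the four corresponding numbers $e_B$ sum to at least $\frac14$. Hence $S:=\sum_Be_B\ge2^{m-4}$. Averaging (19) over all $B$ gives $c_0+\frac12\mathbf 1\,\mathbb E\eta\ge-2^{-m}S$.

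Both $\lambda$ and $\mathbf 1-\lambda$ belong to $P$, so

$$\max\{h(\eta),\lambda\eta+\gamma\}\ge\tfrac12(\mathbf 1-\lambda)\eta+\tfrac12(\lambda\eta+\gamma^+).$$

Taking $s=0$ in (18), we obtain $\mathbb E\,[v(\omega)]\ge(\frac12-2^{-m})S\ge2^{m-6}$. On the other hand, (3) and $\mathbb E\omega=0$ give $\mathbb E\,[v(\omega)]\le\frac12\mathbb E\|\omega\|_1+m/4$. □

Thus $\sigma_0$ and $1/\delta_0$ must grow exponentially with $m$ in the worst case. In this family, the growth is the price of using only one cut: by Example 2.1, one cut and four-point noise for each pair of coordinates would suffice.

## 5. Summary and concluding remarks

For rational constraint data and a finite second-stage value function, a mixed-integer recourse model with a sufficiently smooth and dispersed right-hand side has, up to a constant, the expected value function of a continuous recourse model. That model is the LP relaxation with a modified distribution and one cut per scenario. This extends the exact representations of [8, 9, 19] to any number of recourse constraints, without a semi-periodicity assumption. It also gives approximations of the same form, with a total variation bound for densities of bounded variation and an exponentially small error for normal ones.

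The construction runs through all faces of the polytope $P$, and we do not claim that it is efficient. Two questions remain open. One is how far the required dispersion decreases if several cuts per scenario are allowed. The other is whether bounded noise, as in Example 2.1, always suffices for an exact one-cut representation.
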